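# A Short Proof of the Sharp Demand Bound for Convex Average Cost Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much $N\ge2$ strategic customers overconsume when electricity is sold at average cost. Valuations are concave and differentiable, the price is convex, differentiable and non-decreasing, and either the optimum is unique or the price is strictly increasing. Barreto, Mojica-Nava, and Quijano stated that the total demand at equilibrium lies between the optimal total and twice that total, with the refined factor $2N/(N+1)$. We prove the factor-two bound by comparing marginal conditions for a single customer. One counting step then gives the factor $2-1/N$, which is best possible. The same argument gives $2N/(N+1)$ whenever some customer with at least average equilibrium demand consumes no more at the optimum. Without an additional hypothesis that factor is false, as we show with an explicit two-customer market.

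**Index Terms.** Demand response, average cost pricing, Cournot game, tragedy of the commons.

## I. Introduction

Demand response programs try to change the consumption of customers who respond to electricity prices. To judge what such a program can achieve, one needs to know how far unregulated demand can be from efficient demand. Under average cost pricing, a customer who consumes more raises the price for everybody but bears only her own share of the increase. The resulting overuse is an instance of the *tragedy of the commons* [3].

Barreto, Mojica-Nava, and Quijano [1] quantified this overuse. Let $M$ be the optimal total demand and $X$ the total demand at the Nash equilibrium. Their main result on inefficiency, [1, Theorem 2], reads

$$
\frac12\le\frac{N+1}{2N}\le\frac MX\le1. \tag{1}
$$

Its proof has two stages. The first, [1, Theorem 1], asserts that every customer consumes at least as much at the equilibrium as at the optimum. The second derives an inequality for each customer and adds these inequalities.

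In this work we remove the first stage. For the bounds $1/2\le M/X\le1$ it suffices to look at one customer whose demand moves in the same direction as the total, and such a customer always exists. This also repairs the argument, because the first stage is false.

The constant $(N+1)/(2N)$ turns out to be false in general as well. We therefore do not prove the middle inequality of (1) for all markets. We prove the best inequality that can replace it, and we recover (1) under a hypothesis weaker than the one its original proof relies on.

### A. Contributions

Under the assumptions listed in the abstract, our contributions are the following:

1. We give a short, self-contained proof that $M\le X\le(2-1/N)M$.
2. We prove (1) when some customer with at least average equilibrium demand consumes no more at the optimum. We also prove it for identical valuations and for the logarithmic valuations simulated in [1].
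3. We show that $2-1/N$ is best possible for every $N\ge2$, even with a linear price, so that (1) cannot hold in general.

### B. Related Literature

The closest work is [1]. The comparison of marginal conditions that leads to our inequality (7), and that inequality itself, come from the proof of its Theorem 2, where the inequality is asserted for all customers. What we add is the observation that one customer suffices, the count that gives the sharp constant, and the examples. In a later paper [2], the same authors restate the customer-by-customer comparison, and show that $X/M\to2$ as $N\to\infty$ for identical customers and a linear price.

The efficiency of average cost sharing is studied in [4], [5], where the loss is measured in surplus. Overproduction with indivisible units is studied in [6].

After a change of signs, our model is a Cournot oligopoly with concave inverse demand, and the optimum is the cartel outcome. In that setting, the role of one half goes back to Robinson's comparison of monopoly and competitive outputs [7]. Bounds on surplus and profit appear in [8], [9]. It is also familiar there that monopolization shifts output toward efficient firms [10], which is the effect behind our examples.

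Two of our tools are borrowed. Selecting a player who moves with the aggregate is a standard device in uniqueness proofs for Cournot games. The slope of the chord between equilibrium and optimum is used by Tsitsiklis and Xu [11] to bound welfare losses under convex inverse demand. Our proofs invoke no result from these papers.

### C. Organization of the Paper

Section II describes the market and states the demand bound. Section III gives the counterexample and the sharpness result, and Section IV concludes. The proofs are collected in the Appendix.

## II. Problem Statement

In this section we recall the model of [1] and its two solution concepts. We then compare their total demands.

### A. Electricity System Model

There are $N\ge2$ customers. Customer $i$ chooses a demand $q_i\ge0$, which is worth $v_i(q_i)$ to her. Producing $z$ units costs $z\,p(z)$, and each unit is billed at the average cost $p(z)$. Her surplus is thus

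$$
U_i(\boldsymbol q)=v_i(q_i)-q_i\,p(\|\boldsymbol q\|_1).
$$

**Assumption 1.**

i. Each $v_i$ is concave and continuous on $[0,\infty)$ and differentiable on $(0,\infty)$. The right derivative $v_i'(0)$ may be $+\infty$.

ii. The price $p$ is differentiable, convex, and non-decreasing on $[0,\infty)$.

For $c\ge0$, the function $q\mapsto q\,p(q+c)$ has a non-decreasing derivative and is therefore convex. Hence the maximization problems below are concave, and their first order conditions are necessary and sufficient.

### B. Market Equilibrium

*1) Optimal Equilibrium:* A profile $\boldsymbol\mu$ is *optimal* if it maximizes $\sum_iU_i$ over $\mathbb R_{\ge0}^N$. With $M=\|\boldsymbol\mu\|_1$, this means that for every $i$

$$
v_i'(\mu_i)\le p(M)+Mp'(M),\quad\text{with equality if }\mu_i>0. \tag{2}
$$

*2) Nash Equilibrium:* A profile $\boldsymbol\xi$ is a *Nash equilibrium* if each $\xi_i$ maximizes $U_i(\cdot,\boldsymbol\xi_{-i})$. With $X=\|\boldsymbol\xi\|_1$, this means that for every $i$

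$$
v_i'(\xi_i)\le p(X)+\xi_i\,p'(X),\quad\text{with equality if }\xi_i>0. \tag{3}
$$

**Assumption 2.** Either the optimal profile is unique or $p$ is strictly increasing.

Uniqueness is taken as part of the model in [1]. Some condition of this kind is needed: if $p\equiv1$ and $v_i(q)=q$, then every profile is both optimal and an equilibrium.

**Remark 1.** In [1] the valuations are also non-decreasing and vanish at zero, and Assumption 2 of that paper requires

$$
v_i'(0)\ge p(\|\boldsymbol q\|_1)\quad\text{for every $i$ and every $\boldsymbol q$ with }q_i=0. \tag{4}
$$

Theorem 1 below needs none of these conditions. Note that (4) says $v_i'(0)\ge\sup p$, and that a bounded convex function on $[0,\infty)$ that is non-decreasing is constant. So (4) allows a non-constant price only if $v_i'(0)=+\infty$ for all $i$. This is why Assumption 1 admits infinite derivatives at zero.

### C. Electricity System Inefficiency

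The following is our main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\boldsymbol\mu$ be optimal, and let $\boldsymbol\xi$ be a Nash equilibrium.*

i. *The total demands satisfy*

$$
M\le X\le\Big(2-\frac1N\Big)M.
$$

ii. *If $\mu_j\le\xi_j$ for some customer $j$ with $\xi_j\ge X/N$, then*

$$
X\le\frac{2N}{N+1}\,M. \tag{5}
$$

For $X>0$, part i gives $1/2<N/(2N-1)\le M/X\le1$, and part ii gives all of (1). The proof of (1) in [1] uses $\mu_i\le\xi_i$ for all $N$ customers, whereas part ii needs this for only one. The original constant is also valid in the following cases.

**Proposition 1.** *In the setting of Theorem 1, inequality (5) holds under each of these conditions:*

i. *All customers have the same valuation.*

ii. *The valuations are $v_i(q)=\alpha_i\log(1+q)$, with arbitrary $\alpha_i>0$.*

iii. *Condition (4) holds and some $v_i'(0)$ is finite. In this case $\boldsymbol\xi=\boldsymbol\mu$.*

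Case ii explains why the simulations in [1] agree with (1). Case iii settles the strictest reading of [1], in which all derivatives are finite: (1) is then true, but only because the price is constant.

**Remark 2.** Suppose that a day consists of $T$ independent periods, each as in Theorem 1, with totals $M^k$ and $X^k$ and with $\sum_kM^k>0$. Then $\max_kX^k\le(2-1/N)\max_kM^k$ and $\sum_kX^k\ge\sum_kM^k$. Thus the peak-to-average ratio at equilibrium is at most $2-1/N$ times the optimal one, even if the two peaks fall in different periods.

## III. Inefficiency Examples

In this section we show that the hypothesis of Theorem 1.ii cannot be dropped and that Theorem 1.i cannot be improved.

We use linear prices $p(z)=\beta z$ with $\beta>0$ and strictly concave valuations. The optimum is then unique. So is the equilibrium, because (3) is the first order condition for maximizing the strictly concave function

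$$
\sum_iv_i(q_i)-\frac\beta2\Big(\|\boldsymbol q\|_1^2+\sum_iq_i^2\Big),
$$

which is the usual Cournot potential [12].

### A. A Market with Two Customers

Take

$$
p(z)=3z,\qquad v_1(q)=180\,q+5616\sqrt q,\qquad v_2(q)=485\,q+14\sqrt q.
$$

The valuations are increasing, strictly concave, and zero at zero, and they satisfy (4). The solutions are $\boldsymbol\mu=(81,1)$ and $\boldsymbol\xi=(64,49)$. Indeed, $M=82$, $X=113$, and

$$
\begin{aligned}
v_1'(81)&=v_2'(1)=492=6M,\\
v_1'(64)&=531=3(X+64),\\
v_2'(49)&=486=3(X+49),
\end{aligned}
$$

which are conditions (2) and (3). Consequently,

$$
\mu_1>\xi_1\qquad\text{and}\qquad\frac MX=\frac{82}{113}<\frac34=\frac{N+1}{2N}.
$$

The first inequality contradicts [1, Theorem 1.i], and the second contradicts (1).

The proof of [1, Theorem 1.i] infers from $\mu_j>\xi_j$ that the aggregate surplus increases with $q_j$ at $\boldsymbol\xi$. This does not follow, since the other coordinates of $\boldsymbol\mu$ and $\boldsymbol\xi$ differ too. Here that derivative, for $j=1$, equals $531-678<0$.

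**Remark 3.** The infinite derivatives at zero serve only to satisfy (4). The verification uses $v_i'$ only on $[1,\infty)$, so we may change it on $[0,1)$ to make $v_i'(0)$ finite and as large as we wish. Hence requiring (4) only on a bounded set of profiles does not restore (1).

The customer-by-customer comparison, restated without (4) in [2, Theorem 2], fails even for linear data. With $p(z)=z$, $v_1(q)=5q$, and $v_2(q)=4q$, we have $\boldsymbol\mu=(5/2,0)$ and $\boldsymbol\xi=(2,1)$.

### B. Sharpness of the Bound

The worst case has one large customer whose demand hardly changes, and $N-1$ small customers who consume almost nothing at the optimum.

**Proposition 2.** *Let $N\ge2$, $0<\varepsilon<1/4$, and $p(z)=z$. There are increasing, strictly concave valuations with $v_i(0)=0$, satisfying Assumptions 1 and 2 and condition (4), for which*

$$
\frac MX=\frac{N+(N-1)\varepsilon}{2N-1-\varepsilon}.
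$$

As $\varepsilon\to0$ this ratio tends to $N/(2N-1)$, which is smaller than $(N+1)/(2N)$. Thus Theorem 1.i is sharp, and (1) fails in general, for every $N\ge2$.

## IV. Conclusions and Future Directions

Under Assumptions 1 and 2, the factor-two bound of [1] follows from the marginal conditions of one customer. The exact worst case for $N$ customers is $2-1/N$, while the factor $2N/(N+1)$ holds in the cases of Theorem 1.ii and Proposition 1. It would be interesting to characterize the families of valuations for which the smaller factor always holds.

### A. Limitations

We treat continuous demands in a single period, and the proof uses the convexity of the average cost. We compare optima and equilibria whenever they exist, without addressing existence. The incentive mechanism and the learning dynamics of [1] are not examined here.

## V. Appendix

**Proof of Theorem 1.** Both parts are trivial if $X=M$. Otherwise, let

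$$
\sigma=\frac{p(X)-p(M)}{X-M}.
$$

Then $\sigma>0$. Indeed, if $\sigma=0$, then $p$ is constant between $M$ and $X$, so $p'(X)=0$. In that case (3) shows that $\boldsymbol\xi$ satisfies the optimality conditions (2), and both alternatives of Assumption 2 fail.

Suppose that $X<M$, and pick $i$ with $\xi_i<\mu_i$. By convexity, $p'(X)\le\sigma\le p'(M)$. Conditions (2) and (3) and the concavity of $v_i$ give

$$
p(M)+\sigma M\le v_i'(\mu_i)\le v_i'(\xi_i)\le p(X)+\sigma\xi_i.
$$

This is impossible, since $p(X)<p(M)$ and $\xi_i<M$.

Hence $X>M$, and now $p'(M)\le\sigma\le p'(X)$. For any customer with $\xi_i\ge\mu_i$ and $\xi_i>0$, the same chain runs in the opposite direction:

$$
p(X)+\sigma\xi_i\le v_i'(\xi_i)\le v_i'(\mu_i)\le p(M)+\sigma M. \tag{6}
$$

Substituting $p(X)-p(M)=\sigma(X-M)$ and dividing by $\sigma$, we get

$$
\xi_i\le2M-X. \tag{7}
$$

At least one customer has $\xi_i>\mu_i$, so $X<2M$. This proves the factor-two bound.

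For the constants, take any $j$ with $\xi_j\ge X/N$. If $\xi_j\ge\mu_j$, then (7) gives $X/N\le2M-X$. This is part ii, and it implies part i because $2N/(N+1)\le2-1/N$.

If $\xi_j<\mu_j$, then at most $N-1$ customers have $\xi_i>\mu_i$, and by (7) each of them has $\xi_i-\mu_i\le2M-X$. Therefore

$$
X-M\le(N-1)(2M-X),
$$

that is, $NX\le(2N-1)M$. ∎

**Proof of Proposition 1.**

i. By concavity, replacing every $\mu_i$ by $M/N$ gives an optimal profile with the same total. Since $M\le X$, Theorem 1.ii applies to this profile and a customer with the largest equilibrium demand.

ii. We may assume $X>M$. With $\sigma$ as above, every customer with $\xi_i>0$ satisfies, by (2) and (3),

$$
(1+\xi_i)\big(p(X)+\sigma\xi_i\big)\le\alpha_i\le(1+\mu_i)\big(p(M)+\sigma M\big).
$$

In particular, $p(M)+\sigma M>0$. Sum over the $n\le N$ such customers and use $\sum_i\xi_i^2\ge X^2/n$ to obtain

$$
(n+X)\big(p(X)+\sigma X/n\big)\le(n+M)\big(p(M)+\sigma M\big).
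$$

Since $M<X$ and $n\le N$, it follows that $p(X)+\sigma X/N\le p(M)+\sigma M$. As in the passage from (6) to (7), this gives $X/N\le2M-X$.

iii. By Remark 1 the price is constant, so conditions (2) and (3) coincide. Assumption 2 then gives $\boldsymbol\xi=\boldsymbol\mu$. ∎

**Proof of Proposition 2.** Set

$$
\boldsymbol\mu=(N,\varepsilon,\dots,\varepsilon),\qquad\boldsymbol\xi=(N-\varepsilon,1,\dots,1),
$$

so that $M=N+(N-1)\varepsilon$ and $X=2N-1-\varepsilon$. By (2) and (3), it suffices to find valuations with

$$
v_i'(\mu_i)=2M,\qquad v_i'(\xi_i)=X+\xi_i.
$$

For $i=1$ we have $\xi_1<\mu_1$ and $X+\xi_1-2M=N-1-2N\varepsilon>0$. For $i\ge2$ we have $\mu_i<\xi_i$ and $2M-X-\xi_i=(2N-1)\varepsilon>0$. So for each customer the requirement has the form $v_i'(a)=A$ and $v_i'(b)=B$, with $0<a<b$ and $A>B>0$.

Let $w_i(q)$ equal $A\sqrt{a/q}$ on $(0,a]$, be affine on $[a,b]$, and equal $B\sqrt{b/q}$ on $[b,\infty)$. This function is continuous, positive, strictly decreasing, and integrable at zero, where it tends to $+\infty$. Hence $v_i(q)=\int_0^qw_i(t)\,dt$ has all the required properties. ∎
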